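\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dt}{\,\mathrm{d}\tau}

\title{A Note on Finite-State Models of Sequence Evolution:\\ the Rigidity of TKF91}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact inference on string-valued graphical models represents the evolution along each branch by a weighted transducer, that is, by finitely many indexed matrices. The TKF91 model has such a representation. We ask which other continuous-time models have one. We consider models on four or more letters, with indels of bounded length, in which a bounded context can change the rate of any mutation by an arbitrary positive factor. We prove that such a model is finite-state at all branch lengths only if, away from the ends of the sequence, it is TKF91 with letter-dependent rates. Conversely, these models have three-state transducers. We also prove that the long indel model, including the general geometric indel model, has no finite transducer at any positive branch length unless its indels are single letters. Both impossibility results hold even if weights may be negative and the number of states may depend on the observed sequence.
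\end{abstract}

{\bf keywords} indel, TKF91, long indel model, context dependence, string transducers, rational series, phylogenetics

\section{Introduction}

The likelihood of unaligned sequences on a phylogeny is a sum over infinitely many ancestral strings. Bouchard-C\^ot\'e \cite{BC} reduces this sum to products, tensor products and inverses of finite matrices, provided that the factor on each branch is a weighted transducer. His running example is TKF91 \cite{TKF91,HB}, but the method is designed to be independent of the details of that model. This raises the question of its scope: \emph{which continuous-time mutation processes have finite indexed matrices?}

The two extensions of TKF91 that one would most like to include are indels of several letters \cite{MT,MLH} and rates that depend on neighbouring letters \cite{JP}. Together they have many parameters, and one might hope that a special choice gives a new exactly solvable model. We show that no choice does, as long as context changes the rates of events without forbidding them (Theorem~\ref{thm:local}). Apart from the ends of the sequence, the only freedom is to let rates depend on the letter being inserted, deleted or replaced. A separate argument treats the long indel model with unbounded indel lengths (Theorem~\ref{thm:long}).

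Westesson et al.\ \cite{WLPH} remark that TKF91 is the only known nontrivial finite transducer satisfying the Chapman--Kolmogorov equation. The closest negative result is due to Rivas and Eddy \cite{RE}: geometric indel lengths do not give geometric gap lengths after a finite time, which rules out the usual three-state pair hidden Markov model. A recent survey \cite{MGA} reports this result and describes an exact solution of the geometric model as out of reach, and finite-state approximations are used instead \cite{DeMaio,H20}. We know of no earlier result that excludes every finite number of states, and of no earlier attempt at a classification.

Our method has classical relatives. Karlin and McGregor \cite{KM} used analytic continuation to single out the linear fractional laws in the embedding problem for branching processes. Our requirement that exponents be integers and that logarithms be absent resembles the Kowalevski--Painlev\'e test for differential equations. The models studied here are not branching processes, so no closed differential equation is available. We instead place long runs of one letter in the ancestral string and study the resulting generating functions.

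\section{Formal description of the problem}

\subsection{Notation}

Let $\Sigma$ be a finite alphabet. A \emph{run} of a string is a maximal block of equal letters. Matrices indexed by $\Sigma^*$ act on the right on linear combinations of strings. A function $f:\Sigma^*\to\mathbb R$ is \emph{rational} if
\[
f(s)=\alpha M_{s_1}\cdots M_{s_n}\beta
\]
for some finite real matrices $(M_a)_{a\in\Sigma}$ and vectors $\alpha,\beta$.

We write $P_t(s,x)$ for the probability that $s$ evolves into $x$ in time $t$. We call $P_t$ \emph{finite-state} if it is the weight function of a weighted transducer. In that case each row $P_t(s,\cdot)$ and each column $P_t(\cdot,x)$ is rational: multiply by the indicator of the fixed string, marginalize, and remove epsilons \cite{BC}. The column is the message that a leaf carrying $x$ sends to its parent. Our negative results assume only that rows or columns are rational, with no bound on the size of the matrices.

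\subsection{Local models}

An \emph{event} turns $uwv$ into $uw'v$. It is a substitution if $w,w'$ are distinct letters, a deletion if only $w'$ is empty, and an insertion if only $w$ is empty.

\begin{definition}
A \emph{local model} of range $r\ge1$ gives each event with $|w|,|w'|\le r$ a nonnegative rate. The rate depends only on $w$, $w'$, the last $r$ letters of $u$ and the first $r$ letters of $v$ (all of $u$ or $v$ if it is shorter). The model is \emph{positive} if:
\begin{enumerate}
\item all substitutions and single-letter indels have positive rates;
\item for each $k\ge2$, the deletions of length $k$ have rates that are all zero or all positive, and the same holds for insertions.
\end{enumerate}
\end{definition}

The entry $Q(s,x)$ of the generator, for $s\ne x$, is the total rate of the events turning $s$ into $x$. The rows of $Q$ sum to zero.

In a \emph{generalized TKF91 model}, each letter $a$ is deleted at rate $\mu_a$ and replaced by $b$ at rate $q_{ab}$, and each of the $|s|+1$ gaps receives a letter $b$ at rate $\lambda_b$. There are no other events.

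A pair $s\ne x$ is \emph{$N$-interior} if every event turning $s$ into $x$ has $|u|,|v|\ge N$. A statement about rates holds \emph{in the interior} if, for some $N$, it holds for all $N$-interior pairs.

\begin{theorem}\label{thm:local}
Let $Q$ be a positive local model with $|\Sigma|\ge4$. Suppose that, for uncountably many $t>0$, all rows and columns of $P_t$ are rational. Then $Q$ has only single-letter indels, and it agrees in the interior with a generalized TKF91 model. Conversely, every generalized TKF91 model has a three-state transducer with nonnegative weights at every $t$.
\end{theorem}

\subsection{The long indel model}

In the long indel model \cite{MLH}, letters change independently according to a rate matrix $S$ with stationary distribution $\pi$. Each gap receives $k$ independent $\pi$-distributed letters at rate $\lambda_k$. Each letter starts, at rate $\mu_k$, a deletion of itself and the next $k-1$ letters, or as many as exist. We assume $\sum_k(k\lambda_k+\mu_k)<\infty$.

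To accommodate the usual boundary conventions, we allow the two end gaps to have their own insertion rates, and we allow additional deletions starting at the first letter, under the same summability condition. The general geometric indel model has geometric sequences $\lambda_k$ and $\mu_k$.

\begin{theorem}\label{thm:long}
Consider a long indel model with $|\Sigma|\ge2$, and fix any $t>0$. If all rows of $P_t$ are rational, then $\lambda_k=0$ for all $k\ge2$. If all columns are rational, then $\mu_k=0$ for all $k\ge2$.
\end{theorem}

\section{Background}

We use the following standard facts \cite{BR}. A function $f$ is rational if and only if its Hankel matrix $(f(uv))_{u,v}$ has finite rank. Rational functions are closed under linear combinations, pointwise products and concatenation products. If $f$ is rational, then $\sum_jf(ub^jv)z^j$ is a rational power series, and the matrix $(f(ua^iwb^jv))_{i,j}$ has finite rank. We also use Pringsheim's theorem: a rational power series with nonnegative coefficients is a polynomial or has a pole at its radius of convergence.

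A \emph{local product} is a function $h(s)=\prod_{i=1}^{|s|}\eta_i$, where $\eta_i$ is a fixed positive function of $s_i$ and a bounded number of preceding letters. Both $h$ and $1/h$ are then rational.

Until Section~\ref{sec:proofs}, $Q$ is a positive local model, $|\Sigma|\ge4$, and the \emph{columns} of $P_t$ are rational for uncountably many $t$. Our first lemma passes from $P_t$ to simpler matrices by letting $t$ tend to zero.

\begin{lemma}\label{lem:limit}
Let $h$ be a local product and $A(s,x)=Q(s,x)h(x)/h(s)$. Let $\deg$ be either the length or the number of copies of a fixed letter. Write $A=\sum_{k\le K}A_k$, where $A_k$ lowers $\deg$ by exactly $k$ and $K\ge1$. Then $e^{A_K}$ has rational columns. If $K=1$, so does $\int_0^1e^{\tau A_1}A_0e^{(1-\tau)A_1}\dt$.
\end{lemma}

\begin{proof}
Since $1/h$ is rational, we may take $h=1$. The absolute row sum of $Q^k$ at $y$ is at most $C^k\prod_{i<k}(|y|+1+ir)$. So for small $|\eta|$ the series $e^{\eta Q}$ converges, with absolute row sums at most $(1-Cr|\eta|)^{-(|y|+1)/r}$, and it equals $P_\eta$ for $\eta\ge0$. By comparison with a Yule process, the length at time $t$ has an exponential tail, uniformly on bounded time intervals. The identity $P_{t+\eta}=P_te^{\eta Q}$ now shows that each entry of $P_t$ is real analytic on $[0,\infty)$.

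Fix $x$. Some integer $c$ bounds the Hankel rank of $P_t(\cdot,x)$ for uncountably many $t$. The minors of order $c+1$ are analytic, so they vanish for all $t$. Hence
\[
f_\varepsilon(s)=\varepsilon^{\deg x-\deg s}P_{\varepsilon^K}(s,x)
\]
has Hankel rank at most $c$. Its Taylor series in $\varepsilon$ is the $(s,x)$ entry of $\exp(\sum_k\varepsilon^{K-k}A_k)$. Rank bounds pass to pointwise limits, so $f_0$ has rank at most $c$ and $\lim_{\varepsilon\to0}(f_\varepsilon-f_0)/\varepsilon$ has rank at most $2c$. These are the two columns in the statement.
\end{proof}

\section{Deletions}\label{sec:del}

Let $\Delta(s,x)$ be the number of letters of $s$ whose removal gives $x$. In this section we show that the deletion rates are those of $\Delta$, up to conjugation by a local product.

\begin{proposition}\label{prop:del}
All deletions have length one. There is a local product $h$ such that $Q(s,x)=\Delta(s,x)h(s)/h(x)$ for deletions in the interior.
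\end{proposition}

\subsection{Long runs}

We start with the first assertion. Let $K$ be the greatest deletion length, and let $Q_K$ be the corresponding part of $Q$. For $n\ge2r$ we have $Q(b^{n+K},b^n)=\mu(n+\delta)$, with constants $\mu>0$ and $\delta$. Therefore
\[
\sum_jz^je^{Q_K}(b^{n+Kj},b^n)=(1-K\mu z)^{-(n+\delta)/K}.
\]
By Lemma~\ref{lem:limit}, $(n+\delta)/K$ is an integer for every $n\ge2r$. Thus $K=1$.

Let $\mu_b$ be the rate of deleting $b$ when its whole context consists of $b$'s. Put $D(s,x)=Q(s,x)/\mu_b$ if $x$ is obtained by deleting a $b$, and $D(s,x)=0$ for pairs that are not deletions. By Lemma~\ref{lem:limit}, $E=e^D$ has rational columns. The next lemma gives families of strings on which $E$ is easy to compute.

\begin{lemma}\label{lem:grid}
Let $y_{m,n}=ua^mwb^nv$, where the displayed blocks are two different runs whenever $m,n\ge1$ (possibly $a=b$). Let $m\ge m_0\ge0$ and $n\ge n_0\ge0$. If $w$ is empty, assume that $u$ does not end in $b$ when $m_0=0$, and that $v$ does not begin with $a$ when $n_0=0$. Then every way of obtaining $y_{m_0,n_0}$ from $y_{m,n}$ by deletions removes $m-m_0$ letters of the first block and $n-n_0$ of the second.
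\end{lemma}

\begin{proof}
Only copies of $a$ and $b$ are deleted. When copies of a single letter are deleted from a string, the result determines how many came from each run. This settles the case $a=b$. It also settles the case where $w$ contains a third letter, since we can cut both strings there.

If $a\ne b$ and $w$ is a nonempty word in $a$ and $b$, then $w$ begins with $b$ and ends with $a$, so it contains a factor $ba$. The two strings have equally many $b$'s before this factor and equally many $a$'s after it. So this $b$ of the shorter string comes from the corresponding $b$ or a later letter, and this $a$ comes from the corresponding $a$ or an earlier letter. Both therefore survive in place, and we can cut between them.

Finally, let $w$ be empty. If $m_0,n_0\ge1$, the two strings have equally many runs, so no run disappears and the claim follows. If $m_0=0$, we can cut after $u$. The rest of the shorter string does not begin with $a$, so the block $a^m$ is deleted, and all other deleted letters are $b$'s. The case $n_0=0$ is symmetric.
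\end{proof}

Let $|u|,|v|\ge r$, where $u$ does not end in $b$ and $v$ does not begin with $b$. By locality,
\[
D(ub^{n+1}v,ub^nv)=n+\delta(u,v)\qquad(n\ge2r),
\]
where $\delta(u,v)$ depends only on $b$ and on the $r$ letters on each side of the run.

\begin{lemma}\label{lem:delta}
We have $\delta(u,v)=1$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\delta$ is a positive integer.} We have $E(ub^jv,uv)\sim Cj^{\delta-1}$ with $C>0$. The generating function is rational, so it has a pole at $1$. As $z\uparrow1$ it is of order $(1-z)^{-\delta}$ if $\delta>0$, and at most logarithmic otherwise. This proves the claim.

For the next steps, let $T_\delta$ be the matrix on $\{0,1,\dots\}$ whose nonzero entries are $T_\delta(m+1,m)=m+\delta$. With $\zeta=z/(1-\tau z)$, the binomial series gives
\begin{equation}\label{eq:T}
\sum_mz^me^{\tau T_\delta}(m,l)=\frac{\zeta^l}{(1-\tau z)^{\delta}},\qquad
\sum_l\zeta^le^{(1-\tau)T_\delta}(l,n)=\frac{z^n(1-\tau z)^\delta}{(1-z)^{n+\delta}}.
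\end{equation}
For an integer $k\ge1$, define
\[
I_k(z)=\int_0^1\frac{\tau^{k-1}\dt}{(1-\tau z)^k}=\sum_j\binom{j+k-1}{k-1}\frac{z^j}{j+k}.
\]
This is a rational series plus a nonzero multiple of $\sum_jz^j/(j+k)$, so it is not rational.

\emph{Step 2: $\delta$ does not depend on $u$ or $v$.} Suppose it depends on $u$ for some fixed $v$. Let $w$ be a longest word that is a common suffix of two contexts with different values of $\delta$. By maximality, $\delta$ takes a single value $\delta_c$ on the contexts ending in $cw$, and there are letters $a,c$ with $k=\delta_a-\delta_c\ge1$. If $w$ is empty, then $a,c\ne b$.

Take $n=2r$ and consider deletions from $c^ra^kwb^mv$ to $c^rwb^nv$. Lemma~\ref{lem:grid} applies after any leading $a$'s of $w$ are moved into the first block. The deletion rates in that block do not depend on the length of the second block. The second block follows $T_{\delta_a}$ until the last deletion in the first block, and $T_{\delta_c}$ afterwards. Integrating over the time $\tau$ of that deletion and using \eqref{eq:T}, we get
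\[
\sum_mz^mE(c^ra^kwb^mv,\,c^rwb^nv)=C\,z^n(1-z)^{-n-\delta_c}I_k(z),\qquad C>0.
\]
This contradicts rationality. Dependence on $v$ is excluded symmetrically.

\emph{Step 3: the constant is $1$.} Suppose that $k=\delta-1\ge1$. Take distinct letters $a,b,c$ and $n=4r$, and write $T=T_\delta$. The matrix
\[
F(i,j)=E(c^rb^ia^kb^jc^r,\ c^rb^nc^r)
\]
has finite rank. Decompose it according to the time $\tau$ at which the last $a$ is deleted and the lengths $i',j'$ of the two blocks of $b$'s at that time. Necessarily $i'+j'\ge4r$. If $j'\ge2r$, the right block evolves independently of the rest until time $\tau$, so the contribution has the form
\begin{equation}\label{eq:split}
\int_0^1B_\tau(i,i')\,e^{\tau T}(j,j')\,e^{(1-\tau)T}(i'+j',n)\dt,
\end{equation}
with $B_\tau$ independent of $j,j'$. If also $i'\ge2r$, then $B_\tau(i,i')=C\tau^{k-1}e^{\tau T}(i,i')$ with $C>0$.

Fix $i'<2r$. Multiply the last two factors in \eqref{eq:split} by $z^j$ and sum over $j,j'$. By \eqref{eq:T} the result is $z^{n-i'}(1-z)^{-n-\delta}(1-\tau z)^{i'}$, a polynomial in $\tau$. So this $i'$ contributes a matrix of rank at most $i'+1$, whatever $B_\tau$ is. The same holds for each fixed $j'<2r$.

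Up to a matrix of finite rank, we may therefore use \eqref{eq:split} with $B_\tau=C\tau^{k-1}e^{\tau T}$ for all $i',j'\ge0$. Put $\eta=y/(1-\tau y)$. Then
\[
\sum_{i'+j'=l}\eta^{i'}\zeta^{j'}=(\eta^{l+1}-\zeta^{l+1})\,\frac{(1-\tau y)(1-\tau z)}{y-z},
\]
and by \eqref{eq:T} the modified matrix has generating function
\[
C\,\frac{g(y)I_k(z)-g(z)I_k(y)}{y-z},\qquad g(z)=z^{n+1}(1-z)^{-n-\delta}.
\]
Division by $I_k(y)I_k(z)$ preserves finite rank. It leaves the divided difference of $Cg/I_k$, whose coefficient matrix is a shifted Hankel matrix of that series. Hence $g/I_k$ is rational, and so is $I_k$, a contradiction.
\end{proof}

\subsection{Independence of the order of deletions}

\begin{proof}[Proof of Proposition~\ref{prop:del}]
Let $R=3r$. To a letter at distance at least $R$ from both ends we assign a number $\gamma>0$. If its run is longer than $2r$, then $\gamma=1$. Otherwise $\gamma$ is the entry of $D$ for deleting it, divided by the length of its run. This number depends only on the letter and the $R$ letters on each side. By Lemma~\ref{lem:delta}, $D=\Delta\gamma$ entrywise on all $R$-interior deletions.

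The \emph{weight} of a sequence of deletions of individual letters is the product of their values of $\gamma$. Two letters of a string \emph{commute} if the two orders of deleting them have equal weight. Since $\gamma$ is local, we may extend the string at both ends when checking this, so that the runs involved are interior.

\emph{Claim.} In the setting of Lemma~\ref{lem:grid}, letters from the two blocks of $y_{m+1,n+1}$ commute whenever $m\ge m_0$ and $n\ge n_0$.

By locality this holds if $m\ge R$ or $n\ge R$. If it fails somewhere, choose a failure with $m+n$ maximal, and let $\omega\ne\omega'$ be the weights of the two orders. By maximality, the weight of a deletion sequence from $y_{m+i,n+j}$ to $y_{m,n}$ depends only on the block of its last deletion. A fraction $i/(i+j)$ of these sequences end in the first block. So for $i,j>R$,
\[
E(y_{m+i,n+j},y_{m,n})=C\binom{m+i}{i}\binom{n+j}{j}\frac{\omega i+\omega'j}{i+j},\qquad C>0.
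\]
The Cauchy matrix $1/(i+j)$ has infinite rank, and hence so does this matrix. This contradiction proves the claim.

Fix a letter $o$ and write $[s]=o^Rso^R$. Call $s$ \emph{good for $o$} if all orders of deleting the letters of $s$ from $[s]$ have equal weight. Suppose that all proper subsequences of $s$ are good. Then the weight depends only on the run of $s$ containing the first deleted letter. Denote these weights by $H_1,\dots,H_p$. By the claim, $H_i=H_j$ for $|i-j|\ge2$. So $s$ is good if $p\ge4$, and trivially if $p\le1$.

We first show, by induction on length, that strings avoiding $o$ are good. For $p=2$ or $3$, the claim also applies to adjacent runs, unless $s=a^iba^k$. In that case, compare two ways of going from $[s]$ to $[a^{i+k-1}]$. Deleting an $a$ and then the $b$ has a weight $\omega$, the same for either run of $a$'s because $H_1=H_3$. The opposite order has a weight $\omega'$.

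Now start from $[a^ib^Ja^k]$. Unless the $a$ is deleted last, the claim lets us postpone its deletion until one $b$ remains. Thus
\[
E([a^ib^Ja^k],[a^{i+k-1}])=C\Big(\omega+\frac{\omega'-\omega}{J+1}\Big)\qquad(J>R),
\]
with $C>0$. Rationality forces $\omega=\omega'$, so $H_2=H_1$ and $s$ is good.

A second induction shows that all strings are good. The only remaining case is a string $s$ that contains $o$ and has at most three runs. Then $[s]$ avoids some letter $o'$, so $[s]$ is good for $o'$. Any two letters of $s$ therefore commute in $[s]$, as required.

Let $h(s)$ be the common weight multiplied by $\prod_i\mu_{s_i}$. Deleting from right to left shows that $h$ is a local product. Deleting a chosen letter first gives $h(ubv)/h(uv)=\mu_b\gamma$ for $|u|,|v|\ge R$, which is the required formula.
\end{proof}

\section{Substitutions}\label{sec:sub}

Fix $h$ as in Proposition~\ref{prop:del}, and put $A(s,x)=Q(s,x)h(x)/h(s)$. Let $A_0$ be the length-preserving part of $A$, including its diagonal.

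A \emph{window} of size $n$ is a real matrix $W$ indexed by $\Sigma^n$ that vanishes on pairs differing in more than one position. Let $X_W$ apply $W$ to each factor of length $n$ of a string and sum the results. We write $X\equiv X'$ if, on all long strings, $X-X'$ is the sum of one window applied at the left end and one applied at the right end. By locality, $A_0\equiv X_W$ for some $W$.

\begin{proposition}\label{prop:sub}
We have $A_0\equiv X_V$ for a window $V$ of size one.
\end{proposition}

The proof has two stages. Histories with one substitution reduce $A_0$ to an explicit family, and histories with two substitutions eliminate the context-dependent members of this family.

\subsection{Histories with one substitution}

A \emph{lengthening rule for $a$} is a replacement $ca^{n-1}c'\to ca^nc'$, where $n\ge1$ and $c,c'$ are any letters. We view it as a matrix by summing over all occurrences of its left side.

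\begin{lemma}\label{lem:first}
We have $A_0\equiv X_V+\Delta Y-Y\Delta$, where $V$ has size one and $Y$ is a finite linear combination of lengthening rules. If the substitution rates of $A$ are independent of context in the interior, we can take $Y=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a necessary condition.} The matrix $e^{\tau\Delta}$ replaces each letter $a$ by $a+\tau$, where scalars stand for multiples of the empty string. Multiplication on the left by $e^{\tau\Delta}$ preserves rational columns, since it replaces $M_a$ by $M_a+\tau I$. Define
\[
\Phi(X)=\int_0^1e^{-\tau\Delta}Xe^{\tau\Delta}\dt.
\]
Fix distinct letters $b,o,\bar o$, and put $\ell=o^L\bar o^Lo^L$. Call $X$ \emph{admissible} if, for all strings $u,v,x$ and all sufficiently large $L$, the series
\[
\sum_jz^j\,\Phi(X)(\ell ub^jv\ell,\ \ell x\ell)
\]
is rational. This is a linear condition on $X$.

Consider any sequence of deletions and at most one substitution that turns $\ell ub^jv\ell$ into $\ell x\ell$. For large $L$ it leaves the first and last $L$ letters untouched. Indeed, counting the letters other than $b$ shows that at most $|uv|+1$ letters of $\ell$ are deleted. Suppose that $L_1<L$ letters of the first block survive, and $L_2$ letters of the second. Then positions $L_1+1$ and $L_1+L_2+1$ of the result both require a substitution, which is impossible. So the first block survives, and it must be unchanged. The other end is symmetric.

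It follows that admissibility is invariant under $\equiv$. On these pairs the end windows contribute only a multiple of the identity to $\Phi$, which affects at most one $j$. It also follows that $A_0$ is admissible. The matrix $e^{-\Delta}\int_0^1e^{\tau A_1}A_0e^{(1-\tau)A_1}\dt$ has rational columns by Lemma~\ref{lem:limit}, applied with the length. On these pairs $A_1$ can be replaced by $\Delta$, which gives $\Phi(A_0)$.

\emph{Step 2: commutators are admissible.} Let $Y$ be the rule $ca^{n-1}c'\to ca^nc'$. In $\Delta Y-Y\Delta$, deletions outside the rewritten factor cancel. What remains is the sum of the replacements
\begin{align}
cgc'&\ \mapsto\ \Delta(g,a^{n-1})\,ca^nc'\qquad(g\in\Sigma^n),\label{eq:top}\\
ca^{n-1}c'&\ \mapsto\ -a^nc'-n\,ca^{n-1}c'-ca^n.\label{eq:low}
\end{align}
These are windows of sizes $n+2$ and $n+1$. Moreover, $\Phi(\Delta Y-Y\Delta)=Y-e^{-\Delta}Ye^\Delta$. Multiplication on the left by $Y$ preserves rational columns, by closure under concatenation products. So $\Delta Y-Y\Delta$ is admissible.

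\emph{Step 3: a constraint on the window.} Suppose that $X_W$ is admissible and that $W$ has size $n+2\ge2$. On matrices indexed by $\Sigma$, the map $M\mapsto M-M(o,o)I$ annihilates the identity. Apply it in the first and last positions of $W$, and call the resulting window $W^\circ$. Then $X_W-X_{W^\circ}\equiv X_{W'}$ for a window $W'$ of size $n+1$.

The two exponentials in $\Phi$ cancel outside the window. Writing $\langle\cdot\rangle_n$ for the part of length $n$, we have
\begin{equation}\label{eq:conj}
s\,e^{-\tau\Delta}X_We^{\tau\Delta}=\sum_{s=s'cgc's''}s'\,\Big(\big(c\,\langle ge^{-\tau\Delta}\rangle_n\,c'\big)We^{\tau\Delta}\Big)\,s'',
\end{equation}
where $c,c'$ are letters and $g$ has any length.

Let $p$ be a linear combination of strings of length $n$ with $p\Delta=0$. Apply \eqref{eq:conj} to $\ell\,c\,p\,b^jc'\ell$ and take the coefficient of $\ell\,d\,w\,d'\ell$, where $d,d'$ are letters and $|w|=n$. A factor lying to the right of the displayed $c$ contributes a multiple of the identity in $(c,d)$. A factor lying to the left of $c'$ contributes a multiple of the identity in $(c',d')$. Every other factor contains $c\,p\,b^jc'$, and if it is any longer, its output is too short to contribute.

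Since $\langle(pb^j)e^{-\tau\Delta}\rangle_n=(-\tau)^jp$, applying the two maps that annihilate the identity and integrating leaves
\[
\frac{(-1)^j}{j+1}\,W^\circ(cpc',dwd').
\]
This sequence has a rational generating function, so $W^\circ(cpc',dwd')=0$.

\emph{Step 4: reducing the size.} If $n=0$, this says that $W^\circ=0$. Otherwise the function $\varphi(g)=W^\circ(cgc',dwd')$ annihilates the kernel of $\Delta$, so $\varphi(g)=\sum_{g'}\Delta(g,g')\psi(g')$ for some function $\psi$ on $\Sigma^{n-1}$. Suppose that $\psi\ne0$.

For any order on $\Sigma$, the lexicographically greatest word in the support of $\varphi$ is the greatest letter followed by the greatest word in the support of $\psi$. The same holds for least words. Choose an order in which $w_1$ is neither greatest nor least. Words in the support of $\varphi$ differ from $w$ in at most one position, so the greatest and least words in the support of $\psi$ both equal $w_2\cdots w_n$. By reflection, this unique word also equals $w_1\cdots w_{n-1}$. Hence $w=a^n$ for some $a$, and $\psi$ is supported on $a^{n-1}$. The support of $\varphi$ then has more than one word, which forces $(c,c')=(d,d')$.

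Thus $W^\circ$ is a linear combination of windows \eqref{eq:top}. Subtracting the corresponding commutators leaves an admissible matrix given by a window of size $n+1$. Induction on the size proves the first assertion.

For the second, start with $W$ equal to a diagonal window plus a matrix acting only on the first position. Then $W^\circ$ is diagonal, so it vanishes by the above, and $W'$ can be taken of the same form as $W$. No commutator is ever subtracted.
\end{proof}

\subsection{Histories with two substitutions}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
By Lemma~\ref{lem:first}, it suffices to show that the substitution rates of $A$ are independent of context in the interior. For $c,c'\ne a$, let $\chi_a(c,i,c')$ be the sum of the coefficients in $Y$ of the lengthening rules for $a$, over all occurrences of their left sides in $ca^ic'$. Fix $b$, and let $\sigma_a(u,v)=A(ubv,uav)$ in the interior. If $u$ ends in $ca^i$ and $v$ begins with $a^kc'$, then \eqref{eq:top} and \eqref{eq:low} give
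\begin{equation}\label{eq:sigma}
\sigma_a(u,v)=V(b,a)+\chi_a(c,i+k,c')-\chi_a(c,i,b)-\chi_a(b,k,c').
\end{equation}
In particular, this rate does not depend on anything beyond the nearest other $b$ on each side. It equals a constant $\sigma_a>0$ if either neighbour is a $b$.

Let $B$ be the part of $A$ that deletes or replaces a $b$. Lemma~\ref{lem:limit}, applied with the number of $b$'s, shows that $e^B$ has rational columns. Let $u,v$ be long strings without $b$, and put
\[
G^w_{uv}(z)=\sum_Jz^je^B(ub^Jv,uwv).
\]
Define $G^w_{ub}$, $G^w_{bv}$ and $G^w_{bb}$ in the same way, for a block whose neighbour on the indicated side is a $b$ that is held fixed. Until the last $b$ of a block is removed, its two sides evolve independently. So for $p\in\{u,b\}$ and $q\in\{v,b\}$,
\[
(G^w_{pq})'=\sum_{w=w'w''}G^{w'}_{pb}G^{w''}_{bq}+\sum_{w=w'aw''}\sigma_a(pw',w''q)\,G^{w'}_{pb}G^{w''}_{bq}.
\]
Put $Z=1/(1-z)$, and take letters $a,d\ne b$, possibly equal. Solving in order of increasing $|w|$, with $\epsilon$ the empty string, gives
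\[
G^\epsilon_{pq}=Z,\qquad G^a_{ub}=G^a_{bv}=G^a_{bb}=\sigma_aZ(Z-1),\qquad G^{ad}_{bb}=\sigma_a\sigma_dZ(Z-1)^2.
\]
The difference $U=G^{ad}_{ub}-G^{ad}_{bb}$ satisfies $U(0)=0$ and
\[
U'=ZU+\alpha(u)Z^2(Z-1),\qquad \alpha(u)=\sigma_d\big(\sigma_a(u,db)-\sigma_a\big).
\]
Hence $U=\alpha(u)Z(Z-1-\log Z)$. Symmetrically, $G^{ad}_{bv}-G^{ad}_{bb}$ has the same form with a coefficient $\beta(v)$. It follows that $(G^{ad}_{uv})'$ is a rational function minus $(\alpha(u)+\beta(v))Z^2\log Z$. Since $G^{ad}_{uv}$ is rational, $\alpha(u)=-\beta(v)$. Therefore $\sigma_a(u,db)$ does not depend on $u$.

Now fix $a$ and write $\chi=\chi_a$. By \eqref{eq:sigma}, the cases $d\ne a$ and $d=a$ show that
\[
\chi(c,i,d)-\chi(c,i,b)\qquad\text{and}\qquad\chi(c,i+1,b)-\chi(c,i,b)
\]
are constant over $i\ge0$ and $c\notin\{a,b\}$. Exchanging $b$ and $d$, the first difference is also constant over $i\ge0$ and $c\notin\{a,d\}$. The two ranges overlap because $|\Sigma|\ge4$. Hence $\chi(c,i,c')=f(c,i)+g(c')$ for some functions $f,g$.

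Any two values of $c$ avoid some $b\ne a$, so the second difference gives $f(c,i)=f(c,0)+\kappa i$ with a single constant $\kappa$. Then \eqref{eq:sigma} equals $V(b,a)-f(b,0)-g(b)$, which is independent of context.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Local models}

We first use the rows of $P_t$ to control insertions. We then use the fact that the rows of $Q$ sum to zero to remove the function $h$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Insertions.} The off-diagonal entries of the transpose of $Q$ are those of a positive local model. Lemma~\ref{lem:limit} holds for the transposes of $Q$ and $P_t$, whose entries have the same Taylor series. Sections~\ref{sec:del} and~\ref{sec:sub} used nothing about the diagonal except its locality. So Propositions~\ref{prop:del} and~\ref{prop:sub} apply to the transpose.

Hence insertions have length one. There is also a local product $h'$ such that, in the interior, $A'(s,x)=Q(x,s)h'(x)/h'(s)$ has deletion part $\Delta$ and context-independent substitution rates. With $g=hh'$, we have
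\[
A(x,s)=A'(s,x)\,g(s)/g(x).
\]
So an interior substitution multiplies $g$ by a factor that depends only on the two letters. For long $u,v$, the ratio $g(ubv)/g(uv)$ depends only on the letters near $b$, and it is unchanged by substituting letters of $u$ or $v$ there. It therefore depends only on $b$, and the insertion rates of $A$ are independent of context too. Writing $H=1/h$, we obtain a generalized TKF91 generator $Q^0$ with positive rates such that, in the interior,
\begin{equation}\label{eq:gauge}
Q(s,x)=Q^0(s,x)H(x)/H(s).
\end{equation}

\emph{Removing $H$.} For long strings $u_1,u_2,v_1,v_2$, put
\[
\Lambda=\frac{H(u_1v_1)H(u_2v_2)}{H(u_1v_2)H(u_2v_1)}.
\]
This depends only on the last $R$ letters of each $u_i$ and the first $R$ letters of each $v_j$, so it attains its maximum. Choose a maximizer in which both $u_i$ begin, and both $v_j$ end, with the same long string having no two equal neighbours.

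By Proposition~\ref{prop:sub}, the total rate $q(s)=-Q(s,s)$ is a sum over the letters of $s$ plus two end terms. Thus
\[
q(u_1v_1)+q(u_2v_2)-q(u_1v_2)-q(u_2v_1)=0.
\]
The difference between $q(s)$ and $\sum_{x\ne s}Q^0(s,x)H(x)/H(s)$ comes from events near the ends, so it is the same for all four strings. We may therefore replace $q$ by this sum.

Assign each event to the half in which it occurs, with insertions at the junction assigned to the left half. An event $u_1\to u_1'$ contributes its $Q^0$-rate multiplied by
\[
\frac{H(u_1'v_1)}{H(u_1v_1)}-\frac{H(u_1'v_2)}{H(u_1v_2)}=\frac{H(u_1'v_2)}{H(u_1v_2)}\Big(\frac{\Lambda'}{\Lambda}-1\Big)\le0,
\]
where $\Lambda'$ is the value after the event. Events in $u_2,v_1,v_2$ likewise contribute positive multiples of $\Lambda'/\Lambda-1$. The total is zero, so every substitution takes a maximizer to a maximizer.

By substitutions we can make the last $R$ letters of $u_1$ equal to those of $u_2$. The maximum is therefore $1$. Exchanging $v_1$ and $v_2$ inverts $\Lambda$, so $\Lambda=1$ identically. It follows that $H(ubv)/H(uv)$ depends only on $b$ for long $u,v$. The rates in \eqref{eq:gauge} are then those of a generalized TKF91 model.

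\emph{The converse.} This is a noncommutative form of the familiar calculation for linear fractional branching processes \cite{JL}. Attach each gap to the letter on its left. The letters and the leftmost gap then have independent descendant strings. Write the laws of these strings as formal series $F_a$ and $F_0$, so that
\[
\sum_xP_t(s,x)\,x=F_0F_{s_1}\cdots F_{s_n}.
\]
With $J=\sum_b\lambda_b(F_b-1)$, the backward equations are
\[
\dot F_0=F_0J,\qquad \dot F_a=F_aJ+\mu_a(1-F_a)+\sum_bq_{ab}(F_b-F_a).
\]
The series $N_0=F_0^{-1}$ and $N_a=F_aF_0^{-1}$ therefore satisfy the linear system
\[
\dot N_0=\sum_b\lambda_b(N_0-N_b),\qquad \dot N_a=\mu_a(N_0-N_a)+\sum_bq_{ab}(N_b-N_a).
\]
Initially $N_0=1$ and $N_a=a$, so these series have degree at most one at all times. Consequently
\[
F_0=p_0(1-\beta)^{-1},\qquad F_a=p_a+\alpha_a(1-\beta)^{-1},
\]
where $p_0,p_a$ are probabilities and $\alpha_a,\beta$ are linear combinations of letters. Their coefficients are nonnegative, since they are the degree-one parts of $F_a$ and $F_0/p_0$.

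The transducer starts in state 1, where it emits letters according to $\beta$ or moves to state 2 with weight one. In state 2 it may read a letter $a$ and then either stay, with weight $p_a$, or emit a letter according to $\alpha_a$ and return to state 1. It may instead move to the stop state with weight $p_0$.
\end{proof}

\subsection{Unbounded indel lengths}

When indel lengths are unbounded, Lemma~\ref{lem:limit} has no leading term to select. We work instead at a fixed $t$ and compare orders of poles. As in \cite{MLH}, we use the fact that a surviving letter separates the histories on its two sides.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Put $\theta=\sum_k(\lambda_k+\mu_k)$, and define a matrix on $\{1,2,\dots\}$ by
\[
G(n,n+k)=n\lambda_k,\qquad G(n+k,n)=n\mu_k,\qquad G(n,n)=-n\theta.
\]
This generates a chain with killing. Let $p$ be its minimal transition matrix at time $t$, obtained by summing over finite paths.

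We first recover $p$ from $P_t$. View $\pi$ as a linear combination of letters, and choose a letter $a$ with $\eta=a-\pi\ne0$. The vector $\xi=\eta e^{tS}$ is nonzero and has total mass zero, so we can extend $\pi,\xi$ to a basis. Apply $P_t$ to $\eta\pi^{n-1}\eta$. Histories that delete either outer letter contribute zero, because $\eta$ has mass zero. Every other history contributes a term $\pi^i\xi\pi^{m-1}\xi\pi^j$.

Kill the process $(i,m,j)$ when an outer letter is deleted. Its generator is a sum of three parts, each involving one coordinate. The middle part consists of the insertions between the two letters, and the deletions that start after the first letter and no later than the second. This part is $G$. Hence the coefficient of $\xi\pi^{m-1}\xi$ is $Cp(n,m)$, where $C>0$ does not depend on $n$ or $m$.

So rational rows make $\sum_mp(1,m)z^m$ rational, and rational columns make $\sum_np(n,1)z^n$ rational. Transposing $G$ exchanges $\lambda$ and $\mu$. The rest of the proof uses only $\theta<\infty$, so it suffices to treat rows.

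Let $f_n(z)=\sum_mp(n,m)z^m$ and $\lambda(z)=\sum_k\lambda_kz^k$. Suppose that $f_1$ is rational and that $\lambda_K>0$ for some $K\ge2$. Then $f_1$ is not a polynomial and $f_1(1)\le1$. So $f_1$ has a pole, of some order $\nu\ge1$, at its radius of convergence $\rho>1$. Paths with one jump give $p(1,k+1)\ge c\lambda_k/(k+1)$ with $c>0$, so $\lambda(z)$ is finite for $0\le z<\rho$.

Next, $f_n\ge f_1^n$ for $z\ge0$. To see this, run $n$ independent copies of the chain from $1$, with states $m_1,\dots,m_n$. Their sum has the same upward rates and the same diagonal as $G$. Its downward rates satisfy $\sum_i(m_i-k)_+\mu_k\le(\sum_im_i-k)_+\mu_k$. The inequality follows by summing over paths.

The minimal transition matrix satisfies both Kolmogorov equations, so $Gp=pG$. Multiply the $(1,m)$ entry by $z^m$ and sum. For $1\le z<\rho$ we have $\sum_mG(l,m)z^m\le l\lambda(z)z^l$, and therefore
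\[
f_1(z)\,\lambda(f_1(z))\ \le\ \sum_k\lambda_kf_{k+1}(z)\ \le\ \theta f_1(z)+z\lambda(z)f_1'(z).
\]
The right side is finite and $f_1(z)\to\infty$ as $z\uparrow\rho$. Hence $\lambda$ is entire, and in particular bounded near $\rho$. Comparing orders of growth at $\rho$ gives $(K+1)\nu\le\nu+1$, which is impossible for $K\ge2$.
\end{proof}

\section{Discussion}

Within the two classes studied here, and apart from end effects, exact transducers exist only for TKF91 with letter-dependent rates. In particular, adding states can never make the approximations of \cite{DeMaio,H20} exact. The known tractable alternatives fall outside our hypotheses. TKF92 \cite{TKF92} forbids indels inside its fragments, and the Poisson indel process \cite{PIP} has an insertion rate per gap that depends on the length of the whole sequence.

For the messages of the elimination algorithm, insertions and deletions play different roles. With long insertions, single-letter deletions and no special end rates, letters still have independent descendants \cite{MT}. Let $M_a(i,j)$ be the probability that $a$ produces $x_{i+1}\cdots x_j$. These matrices represent the column $P_t(\cdot,x)$, they have size $|x|+1$, and they are triangular in the sense of \cite{BC}. So these models have finite messages although they have no finite transducer. By Theorem~\ref{thm:long}, long deletions destroy even the finite messages.

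Theorem~\ref{thm:local} does not classify the rates at the ends of the sequence, and some freedom does remain there. For example, doubling the insertion rate of the leftmost gap in ordinary TKF91 replaces $F_0$ by $F_0^2$. The theorem also leaves open alphabets of two or three letters, and whether the countable set of exceptional branch lengths can be nonempty. Finally, our results concern exact representations. They do not determine how many states are needed for a given accuracy.

\end{document}
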